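\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bth}{\bm{\theta}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator{\dist}{dist}
\let\epsilon\varepsilon
\newenvironment{proofof}[1]
  {\renewcommand{\proofname}{Proof of #1}\begin{proof}}
  {\qed\end{proof}}

\begin{document}
\title{Linear Gap Closure for Bilevel 0-1 Shortest-Path Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Linear Gap Closure for Bilevel 0-1 Shortest-Path Problems}
\institute{}
\maketitle

\begin{abstract}
We study bilevel programs with a binary leader and a shortest-path follower.
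Pacheco, Carvalho, and Yu proved that \emph{root cuts}, the affine upper bounds on the follower's value function, close the objective gap of the strong-duality reformulation as long as its bilinear optimality constraint is kept.
That relaxation is nonconvex, and they obtain a linear program only for interdiction-type objectives.
We remove the bilinear constraint for every linear objective.
In polynomial time, we append to the follower's graph a network that leaves the bilevel problem unchanged, after which root cuts close the gap with the bilinear constraint relaxed to one linear inequality.
The main tool is a negation theorem: on binary inputs, the negative of a shortest-path value function is the value function of a network of polynomial size, however large the costs are.
The method also covers bilinear leader objectives and pessimistic followers.
Furthermore, we close the gap of the McCormick relaxation on a network of pseudo-polynomial size, and we describe the hull of bilevel-feasible pairs linearly through cuts with general supplies.
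Finally, we prove that the network must depend on the leader's objective: otherwise, root cuts can need exponentially many additional linear inequalities.
\end{abstract}

\section{Introduction}

In a bilevel program, a \emph{leader} commits to a decision knowing that a \emph{follower} will respond optimally.
We consider the binary programs
\begin{equation}\label{eq:bilevel}
\begin{aligned}
    z^*=\min_{\bx,\by}\quad & \bc_x^{\top}\bx+\bc_y^{\top}\by\\
    \text{s.t.}\quad & \bx\in\X,\\
    & \by\in\arg\min_{\by'\in\Y}\bq(\bx)^{\top}\by'.
\end{aligned}
\end{equation}
The leader chooses from $\X\subseteq\{0,1\}^n$, the set $\Y$ contains the incidence vectors of the paths through an acyclic network, and the arc costs $\bq(\bx)$ are affine in $\bx$.
The follower breaks ties optimistically, that is, as the leader prefers.
Such followers appear in network pricing~\cite{LMS}, in interdiction~\cite{IW}, and in decision-diagram reformulations of combinatorial lower levels~\cite{LBC}.

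Strong duality turns~\eqref{eq:bilevel} into a single-level problem in the leader decisions, the path, and node potentials $\bth$.
Follower optimality then becomes the bilinear constraint $\bq(\bx)^{\top}\by\le\theta_r$, where $r$ is the root of the network.
Pacheco, Carvalho, and Yu~\cite{PCY} introduced \emph{root cuts}, which bound $\theta_r$ by an affine function of $\bx$.
Their main theorem states that these cuts raise the value of the continuous relaxation to $z^*$, provided that the bilinear constraint is imposed exactly.
The strengthened relaxation is therefore still a nonconvex program.
They obtain a linear program only when the leader opposes the follower, as in interdiction, and they note that their theorem makes no claim about the McCormick relaxation~\cite{McC}.
We show that root cuts yield an exact \emph{linear} program for every instance, once the follower's network is suitably extended.

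Other work also bounds the follower's value function by linear inequalities.
Zhou et al.~\cite{ZJS} derive Lagrangian inequalities for binary linking variables.
V\'asquez et al.~\cite{VLH} separate inequalities for the hull of its hypograph from decision diagrams, which may be exponentially large.
Both obtain exact mixed-integer reformulations, in which the leader variables remain binary.
In contrast, we ask for exactness with all integrality constraints dropped and with a network of polynomial size.

Our main construction is inspired by the inductive counting of Immerman~\cite{Imm} and Szelepcs\'enyi~\cite{Sze}, and by its variant for unique shortest paths due to Reinhardt and Allender~\cite{RA}.
Those arguments store counts or distances in the state of a computation.
Applied here, they give networks whose size grows with the magnitude of the costs.
We keep the distances in the arc costs instead, which gives polynomial size for arbitrary data.

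\paragraph{Contributions and organization.}
Section~\ref{sec:setting} fixes the notation and recalls the theorem of~\cite{PCY}.
Our results are the following, and their proofs are in Appendix~\ref{appx}.
\begin{enumerate}[label=(\roman*)]
    \item We prove that shortest-path value functions on binary inputs can be negated with a polynomial increase in network size (Section~\ref{sec:negation}).
    \item As our main result, we show that root cuts on a polynomial-size extension close the gap with one linear inequality in place of the bilinear constraint. In fact, \eqref{eq:bilevel} and its pessimistic and bilinear-objective variants are interdiction problems with the same leader set (Section~\ref{sec:main}).
    \item We show that root cuts close the gap of the standard McCormick relaxation on an equivalent network of pseudo-polynomial size (Section~\ref{sec:mccormick}).
    \item We describe the hull of bilevel-feasible pairs without bilinear constraints, using cuts with general supplies (Section~\ref{sec:hull}). We prove that root cuts cannot do so at subexponential size, and hence that the extension in (ii) has to depend on the objective (Section~\ref{sec:limits}).
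\end{enumerate}

\section{Problem Setting}\label{sec:setting}

We introduce networks and their value functions in Section~\ref{sec:networks}, and root cuts in Section~\ref{sec:rootcuts}.
The notation follows~\cite{PCY}.

\subsection{Networks and value functions}\label{sec:networks}

A \emph{network} is an acyclic digraph $\D=(\mathcal V,\mathcal A)$ with a root $r$, a destination $t\ne r$, and costs $\bq(\bx)=Q\bx+\bq_0$.
Parallel arcs and negative costs are permitted.
Nodes and arcs on no $r\leadsto t$ path are discarded, also in the networks that we construct.
Arc $a$ has tail $u(a)$ and head $v(a)$.
The polytope $\conv(\Y)$ is the set of nonnegative unit flows from $r$ to $t$.

The \emph{size} $m$ of a network is $|\mathcal A|$ plus the number of nonzero entries of $Q$.
We assume $m\ge2$, $n\ge1$, and $\X\ne\varnothing$.
A \emph{$b$-bit integer}, where $b\ge1$, has absolute value less than $2^b$.
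Statements about integer data apply to rational data after scaling.

Let $\phi(\bx)$ be the cost of a shortest path, and let $\Y^*(\bx)\subseteq\Y$ be the set of shortest paths.
The bilevel-feasible pairs and the leader's cost for the follower's response are
\[
    \F=\{(\bx,\by):\bx\in\X,\ \by\in\Y^*(\bx)\},
    \qquad
    \psi(\bx)=\min_{\by\in\Y^*(\bx)}\bc_y^{\top}\by .
\]

A network \emph{represents} a function $f:\{0,1\}^n\to\R$ if its shortest-path cost equals $f(\bx)$ at every binary $\bx$.
Joining networks in series adds the functions they represent.
Multiplication by a positive scalar needs no new arcs, and adding an affine function needs one.

\subsection{Strong duality and root cuts}\label{sec:rootcuts}

The \emph{leader--potential set} of a network is
\[
    \mathcal S=\{(\bx,\bth)\in\X\times\R^{\mathcal V}:
       \theta_{u(a)}-\theta_{v(a)}\le q_a(\bx)\ \ \forall a\in\mathcal A,\ \ \theta_t=0\},
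\]
and $\mathcal P$ is defined in the same way with $\conv(\X)$ in place of $\X$.
By linear programming duality, $(\bx,\by)\in\X\times\Y$ belongs to $\F$ exactly when some $\bth$ satisfies $(\bx,\bth)\in\mathcal S$ and the \emph{optimality constraint} $\bq(\bx)^{\top}\by\le\theta_r$.

The vector $\bm\beta$ in a valid inequality $\bm\beta^{\top}\bth\le\bm\pi^{\top}\bx+\pi_0$ for $\mathcal S$ is called its \emph{supply}.
A \emph{root cut} is a valid inequality $\theta_r\le\bm\pi^{\top}\bx+\pi_0$, so its right-hand side bounds $\phi$ from above on $\X$.
With $\X=\{\bx^1,\bx^2,\ldots\}$, the pointwise minimum of these bounds is the concave envelope
\begin{equation}\label{eq:envelope}
    \hat\phi(\bx)=\max\Big\{\sum_k\alpha_k\phi(\bx^k):
       \sum_k\alpha_k\bx^k=\bx,\ \sum_k\alpha_k=1,\ \bm\alpha\ge\bm0\Big\}.
\end{equation}
The \emph{root closure} $\mathcal R_r=\{(\bx,\bth)\in\mathcal P:\theta_r\le\hat\phi(\bx)\}$ is a polyhedron containing $\mathcal S$.
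Define
\[
    \mathcal E_r=\{(\bx,\bth,\by):(\bx,\bth)\in\mathcal R_r,\
        \by\in\conv(\Y),\ \bq(\bx)^{\top}\by\le\theta_r\}.
\]
Theorem~1 of~\cite{PCY} states that $\proj_{(\bx,\by)}\mathcal E_r\subseteq\conv(\F)$, and that the leader's objective has minimum $z^*$ over $\mathcal E_r$.

The \emph{McCormick relaxation} of $\mathcal E_r$ replaces each product $x_iy_a$ by a variable $z_{ai}$ with $\max\{0,x_i+y_a-1\}\le z_{ai}\le\min\{x_i,y_a\}$.

\section{Linear Gap Closure}\label{sec:linear}

This section removes the bilinear constraint from $\mathcal E_r$ without reopening the gap.
Section~\ref{sec:negation} gives the underlying network construction, Section~\ref{sec:main} derives the main theorem, and Section~\ref{sec:mccormick} treats the McCormick relaxation.
We begin with an example of both the difficulty and the remedy.

\begin{example}\label{eg:product}
Let $\X=\{0,1\}^2$, and take two parallel arcs with costs $3-2x_1-2x_2$ and $0$.
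The follower's response is $y_1=x_1x_2$, and $\phi(\bx)=-x_1x_2$ on $\X$.
For the objective $x_1-y_1$ we have $z^*=0$.
The point $\bx=(1/2,1/2)$, $\theta_r=0$, $y_1=2/3$, with $z_{11}=z_{12}=1/2$, satisfies all root cuts and the McCormick relaxation.
Its value is $-1/6$.

Now append, in series, two parallel arcs with costs $2x_1$ and $2x_2$.
The follower's choice between the original arcs is unaffected, but its value on $\X$ becomes $x_1x_2$.
Hence $\theta_r\le x_1$ is a root cut.
Every path of the new network costs at least $y_1$, so the optimality constraint implies $y_1\le\theta_r$.
These two linear inequalities give $x_1-y_1\ge0$.
\end{example}

The appended arcs turned the follower's value function into $-\psi$.
To do so in general, we use the standard lexicographic perturbation.
For all sufficiently small $\epsilon>0$,
\begin{equation}\label{eq:perturb}
    \phi_\epsilon(\bx):=\min_{\by\in\Y}(\bq(\bx)+\epsilon\bc_y)^{\top}\by
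       =\phi(\bx)+\epsilon\psi(\bx)
    \qquad\forall\,\bx\in\{0,1\}^n .
\end{equation}
Thus $-\epsilon\psi=\phi-\phi_\epsilon$, and what we need is a small network that represents $-\phi_\epsilon$.

\subsection{Negating a value function}\label{sec:negation}

Negating the arc costs does not negate a value function, because it exchanges shortest and longest paths.
Moreover, value functions are concave on $[0,1]^n$, so any construction has to use that $\bx$ is binary.
We first negate the distance at a single node, at the price of a large positive error.

Call a network \emph{normal} if every node other than $t$ has exactly two outgoing arcs, and every arc cost is a constant or a multiple of one variable.
Consider a normal network with $b$-bit integer coefficients.
Number its nodes other than $t$ as $1,\ldots,N$ in topological order, so that $r=1$, and let $a_k^0,a_k^1$ be the arcs leaving node $k$.
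Break ties through the costs
\[
    p_{a_k^0}(\bx)=q_{a_k^0}(\bx),\qquad p_{a_k^1}(\bx)=q_{a_k^1}(\bx)+2^{-k}.
\]
Let $d_k(\bx)$ be the distance from $k$ to $t$ under $\bm p(\bx)$, and let $d_t=0$.
Then
\[
    d_k=\min\{h_k^0,h_k^1\},\qquad\text{where}\quad h_k^i=p_{a_k^i}+d_{v(a_k^i)} .
\]
Set $M=N2^{N+b+1}$ and $K=bM+1$.

\begin{lemma}\label{lem:gadget}
For each $k$, the function $g_k=K(h_k^0+h_k^1)-d_k$ is represented by a network with $O(N^2b)$ arcs, which can be constructed in polynomial time.
\end{lemma}

This network runs through both alternatives at node $k$ once for each binary digit of the costs.
Heavy weights force every pass onto the same two shortest paths.
A counter with $O(N)$ values can therefore subtract their costs digit by digit and determine the more expensive one.
The network then charges that alternative, and the identity $\max\{h_k^0,h_k^1\}=h_k^0+h_k^1-d_k$ produces the negative sign.

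The error $K(h_k^0+h_k^1)$ consists of an affine function and distances of later nodes.
These distances can be cancelled by multiples of the networks built for those nodes.
Since scaling adds no arcs, each of the $N$ networks is needed only once.

\begin{theorem}\label{thm:negation}
Let a network of size $m$ represent $f$.
If its coefficients are $b$-bit integers, then a network with $O(m^3b)$ arcs that represents $-f$ can be constructed in time polynomial in $m$, $n$, and $b$.
For arbitrary real coefficients, $-f$ is represented by a network with $O(m^4\log m)$ arcs.
\end{theorem}

\subsection{Root supply and a linear optimality constraint}\label{sec:main}

An \emph{extension} $\D^+$ of $\D$ is obtained by appending another network to $\D$ in series.
We mark its sets and functions by the superscript $+$.
We write its flows as $(\by,\by')$, where $\by$ is the flow on $\D$ and the leader pays nothing for $\by'$.
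The follower optimizes over the two parts independently, so the bilevel-feasible solutions of an extension project exactly onto $\F$.
In particular, $\X$ and $z^*$ are unchanged.

Given an extension and $\epsilon>0$, define the polyhedron
\[
    \mathcal L_r=\{(\bx,\bth,\by,\by'):(\bx,\bth)\in\mathcal R_r^+,\
        (\by,\by')\in\conv(\Y^+),\ -\epsilon\,\bc_y^{\top}\by\le\theta_r\}.
\]
It differs from $\mathcal E_r^+$ only in its last constraint, which is linear.

\begin{theorem}\label{thm:main}
For every network $\D$ of size $m$ and every $\bc_y$, there are $\epsilon>0$ and an extension $\D^+$ with $O(m^4\log m)$ arcs such that the following hold for all $\X$ and $\bc_x$.
\begin{enumerate}[label=\textup{(\alph*)}]
    \item $\mathcal E_r^+\subseteq\mathcal L_r$.
    \item For every $(\bx,\bth,\by,\by')\in\mathcal L_r$, there is $\tilde{\by}$ with $(\bx,\tilde{\by})\in\conv(\F)$ and $\bc_y^{\top}\tilde{\by}\le\bc_y^{\top}\by$.
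    \item The linear program over $\mathcal L_r$ is exact:
    \[
        \min_{(\bx,\bth,\by,\by')\in\mathcal L_r}\bc_x^{\top}\bx+\bc_y^{\top}\by=z^* .
    \]
    The leader components of its optimal solutions are precisely the convex combinations of optimal leader decisions of~\eqref{eq:bilevel}.
\end{enumerate}
If $Q$, $\bq_0$, and $\bc_y$ consist of $b$-bit integers, then one can take $\epsilon=1/(1+\|\bc_y\|_1)$, and an extension with properties \textup{(a)--(c)} and $O(m^3(b+\log m))$ arcs can be constructed in polynomial time.
\end{theorem}

By (a), the theorem gives exactness over a polyhedral relaxation of the set that~\cite{PCY} uses for $\D^+$.
The network has polynomial size, but the family of root cuts remains exponential in general, and separating root cuts is NP-hard~\cite{PCY}.

The follower's value on $\D^+$ is $-\epsilon\psi$, so the two players have opposite interests there.
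The same reduction to interdiction applies beyond~\eqref{eq:bilevel}.
Let the leader's objective be $\bc_x^{\top}\bx+\bc(\bx)^{\top}\by$ with $\bc(\bx)$ affine, which includes toll revenue with binary-encoded tolls.
Count the nonzero coefficients of $\bx$ in $\bc(\bx)$ in the size $m$.

\begin{corollary}\label{cor:interdiction}
Let $G(\bx)$ be the leader's total cost under either optimistic or pessimistic tie-breaking.
Then $-G$ is represented by a network satisfying the size and time bounds of Theorem~\ref{thm:main}.
Consequently, $\min_{\bx\in\X}G(\bx)$ equals the minimum of $-\theta_r$ over the root closure of that network.
\end{corollary}

\subsection{The McCormick relaxation}\label{sec:mccormick}

Theorem~\ref{thm:main} uses its own linear underestimator of the follower's cost, which the McCormick inequalities need not imply.
For small coefficients, a different network makes the standard linearization sufficient.
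It is obtained from the Immerman--Szelepcs\'enyi theorem.

\begin{proposition}\label{prop:mccormick}
Let $Q$, $\bq_0$, and $\bc_y$ consist of integers of absolute value at most $W$.
In time polynomial in $m$, $n$, and $W$, one can replace each arc $a$ by a subnetwork, with $y_a$ denoting the flow through it, so that the following hold.
At every binary $\bx$, the shortest paths project onto the paths of $\Y^*(\bx)$ that attain $\psi(\bx)$.
For all $\X$ and $\bc_x$, the McCormick relaxation of $\mathcal E_r$ on the new network has optimal value $z^*$.
\end{proposition}

\section{Convex Hull Descriptions}\label{sec:hulls}

The networks of Section~\ref{sec:linear} depend on $\bc_y$, and Theorem~\ref{thm:main}(b) may replace $\by$ by another flow.
We now ask for a linear description of $\conv(\F)$ itself, which would serve all objectives at once.
General supplies provide one, whereas root supplies do not.

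\subsection{General supplies}\label{sec:hull}

In~\cite{PCY}, convexifying the leader--potential set gives exactness together with the bilinear constraint.
On a suitable network, linear equations between potentials can take the place of that constraint.
The idea is to encode the follower's flow as differences of potentials, and to use Corollary~\ref{cor:interdiction} to confine this flow to shortest paths.

\begin{theorem}\label{thm:hull}
For every network $\D$ of size $m$ and every $\X$, there are a network $\D^\circ$ with leader--potential set $\mathcal S^\circ$, a set $Z$ of its arcs, and a linear map $T$, all independent of the leader's objective, such that
\[
    \conv(\F)=\{(\bx,T\bth):(\bx,\bth)\in\conv(\mathcal S^\circ),\
        \theta_{u(a)}=\theta_{v(a)}\ \ \forall a\in Z\}.
\]
The number of arcs of $\D^\circ$ is $m^{O(\log m)}$.
It is polynomial in $m$ if the follower's response is unique for every $\bx\in\X$, or if $\D$ is series-parallel with terminals $r$ and $t$.
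\end{theorem}

\subsection{Limits of root supplies}\label{sec:limits}

Let $\X=\{0,1\}^n$, and join in series one copy of the two-arc network of Example~\ref{eg:product} for each pair of variables $x_i,x_j$ with $i<j$.
This network has size $O(n^2)$.
In its set $\F_n$ of bilevel-feasible pairs, the first arc of each copy carries the flow $y_{ij}=x_ix_j$.

Thus $\conv(\F_n)$ is a copy of the correlation polytope, which has no small linear extended formulation~\cite{FMPTW}.
This alone does not limit root cuts, since there can be exponentially many of them.
The next theorem therefore allows arbitrary convex constraints on $\bx$ and $k$ further linear forms, and counts only the remaining inequalities.

\begin{theorem}\label{thm:lower}
There is a constant $\nu>0$ such that the following holds for all sufficiently large $n$ and all $1\le k\le n$.
Let $\Pi$ be a polyhedron in variables $\bm\omega=(\bx,\by,\bm w)$, defined by $s$ inequalities and any number of equations.
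Let $U$ be a linear map into $\R^k$, and let $\mathcal C\subseteq\R^{n+k}$ be convex.
If
\[
    \proj_{(\bx,\by)}\{\bm\omega\in\Pi:(\bx,U\bm\omega)\in\mathcal C\}=\conv(\F_n),
\]
then $s+n^{5k}\ge2^{\nu n}$.
\end{theorem}

Root cuts correspond to $k=1$ and $U\bm\omega=\theta_r$, with the flow, potential, and McCormick constraints placed in $\Pi$.
A convex relaxation that is exact for every linear objective projects onto $\conv(\F_n)$.
Hence, on the original network or on any fixed extension with $2^{o(n)}$ arcs, root cuts together with $2^{o(n)}$ other linear inequalities leave a gap for some objective.
So the dependence on $\bc_y$ in Theorem~\ref{thm:main} cannot be avoided, and part (b) cannot hold with $\tilde{\by}=\by$ in general.
Likewise, for a network of polynomial size, the supplies of the cuts needed in Theorem~\ref{thm:hull} must span a space of dimension $\Omega(n/\log n)$ on these instances.

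\section{Conclusions}

Root cuts close the gap of a bilevel 0--1 shortest-path problem without the bilinear optimality constraint, after a polynomial-size extension of the follower's network.
The reason is that value functions can be negated on binary inputs, which turns every such problem into an interdiction problem.
The extension necessarily depends on the leader's objective, while cuts with general supplies describe the hull for all objectives at once.

These results are structural.
The appended costs have polynomial encoding length but large magnitude, and we make no claim about numerical performance.
It remains open whether Proposition~\ref{prop:mccormick} holds with size polynomial in $\log W$, and whether Theorem~\ref{thm:hull} holds with polynomial size for all networks with ties.

\appendix

\section{Deferred Proofs}\label{appx}

\subsection{Negating a value function}

\begin{proofof}{Lemma~\ref{lem:gadget}}
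\emph{Canonical paths.}
Fix a binary $\bx$.
The \emph{canonical path} from a node to $t$ leaves each node $l$ that it visits through $a_l^0$ if this arc begins a $\bq(\bx)$-shortest $l\leadsto t$ path, and through $a_l^1$ otherwise.
It is $\bq(\bx)$-shortest.
We claim that every other path from the same node to $t$ has a $\bm p$-cost that is larger by at least $2^{-N}$.

The perturbations along any path sum to a number in $[0,1-2^{-N}]$.
Since $\bq(\bx)$ is integral, the claim holds for paths that are not $\bq(\bx)$-shortest.
For another $\bq(\bx)$-shortest path, let $l$ be the first node at which it leaves the canonical path.
Both arcs at $l$ begin shortest paths, so the canonical path takes $a_l^0$ and the other takes $a_l^1$.
The difference of their $\bm p$-costs is at least $2^{-l}-\sum_{j=l+1}^N2^{-j}=2^{-N}$, which proves the claim.

Fix $k$ and write $h^i=h_k^i(\bx)$.
For $i\in\{0,1\}$, let $H^i$ be the network consisting of $a_k^i$ and all arcs reachable from its head.
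Let $P^i$ be $a_k^i$ followed by the canonical path from its head.
By the claim, $P^i$ has $\bm p$-cost $h^i$, and every other path through $H^i$ has $\bm p$-cost at least $h^i+2^{-N}$.
Let $\gamma$ be the $\bq(\bx)$-cost of $P^1$ minus that of $P^0$.
The canonical path from $k$ is $P^0$ if $\gamma\ge0$ and $P^1$ otherwise.
Therefore
\begin{equation}\label{eq:sign}
    \max\{h^0,h^1\}=\begin{cases}h^1&\text{if }\gamma\ge0,\\ h^0&\text{if }\gamma<0.\end{cases}
\end{equation}
Paths have at most $N$ arcs and $|p_a(\bx)|\le2^b$, so
\begin{equation}\label{eq:spread}
    |h^0-h^1|\le N2^{b+1}=M2^{-N}.
\end{equation}

\emph{Construction.}
The following network does not depend on the choice of $\bx$.
Let $H$ consist of a copy of $H^0$ followed in series by a copy of $H^1$, with root $r_H$ and destination $t_H$.
It has at most $4N$ arcs, and its paths have at most $2N$ arcs.
For an arc $e$ of $H$, let $x_{i(e)}$ be the variable in its cost, chosen arbitrarily if the cost is constant.
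For $\kappa\in\{0,1\}$, take the value of $q_e$ at $x_{i(e)}=\kappa$, negate it if $e$ lies in the copy of $H^0$, and write the result as
\[
    \sum_{j=0}^{b-1}2^j\delta_{e\kappa j},\qquad\delta_{e\kappa j}\in\{-1,0,1\}.
\]
Put $\ell_{e0}(\bx)=x_{i(e)}$ and $\ell_{e1}(\bx)=1-x_{i(e)}$.
At binary points, $\ell_{e\kappa}$ is $0$ if $x_{i(e)}=\kappa$ and $1$ otherwise.

Create nodes $(j,w,s)$ and $(b,r_H,s)$, where $0\le j<b$, $w$ is a node of $H$, and the \emph{counter} $s$ is an integer in $[-4N,4N]$.
The root is $(0,r_H,0)$.
Add further copies of $H^0$ and $H^1$, with costs $\bm p$, which share only their last node.
That node is the destination.
Add the following arcs whenever both endpoints exist.
\begin{enumerate}[label=(\arabic*)]
    \item For $j<b$, each arc $e$ of $H$, and $\kappa\in\{0,1\}$, an arc from $(j,u(e),s)$ to $(j,v(e),s+\delta_{e\kappa j})$ of cost $M(p_e(\bx)+\ell_{e\kappa}(\bx))$.
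    \item For $j<b$, an arc of cost zero from $(j,t_H,s)$ to $(j+1,r_H,\lfloor s/2\rfloor)$.
    \item An arc of cost zero from $(b,r_H,s)$ to the root of the further copy of $H^1$ if $s\ge0$, and to the root of the further copy of $H^0$ if $s<0$.
\end{enumerate}
This network is acyclic, has affine costs, and has $O(N^2b)$ arcs.

\emph{Value.}
Return to the fixed binary $\bx$.
A path from the root to the destination makes $b$ passes through $H$ and then traverses one of the two further copies.
Call a pass \emph{faithful} if it follows $P^0$ and $P^1$ and uses $\kappa=x_{i(e)}$ on every arc.
A faithful pass costs $M(h^0+h^1)$, and any other pass costs at least $M2^{-N}$ more.

Suppose that all passes are faithful.
Let $s_j$ be the counter at the node $(j,r_H,s_j)$ of the path, and let $C_j$ be the sum of the digits added during pass $j$.
Then
\[
    \gamma=\sum_{j=0}^{b-1}2^jC_j,\qquad s_0=0,\qquad s_{j+1}=\lfloor(s_j+C_j)/2\rfloor .
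\]
Within a pass the counter moves at most $2N$ away from $s_j$.
By induction $|s_j|\le2N$, so the counter stays in $[-4N,4N]$ and all arcs needed by the faithful passes exist.
The identity $\lfloor(\lfloor z\rfloor+C)/2\rfloor=\lfloor(z+C)/2\rfloor$, valid for integer $C$, gives inductively $s_j=\lfloor2^{-j}\sum_{l<j}2^lC_l\rfloor$.
Thus $s_b=\lfloor2^{-b}\gamma\rfloor$, which is nonnegative exactly when $\gamma\ge0$.
By~\eqref{eq:sign}, the cheapest path with only faithful passes costs
\begin{equation}\label{eq:faithful}
    bM(h^0+h^1)+\max\{h^0,h^1\}=K(h^0+h^1)-d_k(\bx).
\end{equation}
A path with an unfaithful pass costs at least
\[
    bM(h^0+h^1)+M2^{-N}+\min\{h^0,h^1\}.
\]
By~\eqref{eq:spread}, this is at least~\eqref{eq:faithful}.
Hence the network represents $g_k$.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:negation}}
We first make the network normal without changing $f$.
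Subdivide each arc into one arc for its constant and one for each nonzero variable term, which gives $m$ arcs.
Replace each node of out-degree $j\ge3$ by a chain of $j-1$ nodes of out-degree two, joined by arcs of cost zero.
At each node of out-degree one, duplicate the outgoing arc.
The result is normal, with $N\le m$.

\emph{Integer coefficients.}
Define positive multipliers in topological order by
\[
    \lambda_1=1,\qquad\lambda_k=K\sum_{a:\,v(a)=k}\lambda_{u(a)}\quad(k=2,\ldots,N).
\]
Since $d_t=0$ and no arc enters node $1$,
\begin{align*}
    \sum_{k=1}^N\lambda_kg_k
      &=K\sum_a\lambda_{u(a)}p_a+K\sum_a\lambda_{u(a)}d_{v(a)}-\sum_{k=1}^N\lambda_kd_k\\
      &=K\sum_a\lambda_{u(a)}p_a-d_1 .
\end{align*}
Join in series the $N$ networks of Lemma~\ref{lem:gadget}, with the costs of the $k$th multiplied by $\lambda_k$, and one arc with the affine cost $-K\sum_a\lambda_{u(a)}p_a(\bx)$.
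This network represents $-d_1$ and has $O(N^3b)$ arcs.

It remains to remove the tie-breaking terms.
Give the normal network the costs $M\bm p-\bq$, and fix a binary $\bx$.
The canonical path from the root then costs $Md_1(\bx)-f(\bx)$.
Every other path has $\bm p$-cost at least $d_1(\bx)+2^{-N}$ and $\bq$-cost at most $f(\bx)+N2^{b+1}$, so it is not cheaper.
This network therefore represents $Md_1-f$.
Joining it in series with the network for $-d_1$, scaled by $M$, represents $-f$.

The multiplier $\lambda_k$ is the sum of $K^{|P|}$ over the at most $2^N$ paths $P$ from $1$ to $k$, where $|P|$ is the number of arcs.
Hence $\lambda_k\le(2K)^N$.
All coefficients have encoding length $O(N(N+b))$, and the construction takes polynomial time.

\emph{Real coefficients.}
We use the classical replacement of weights by sign-equivalent integers; see~\cite{FT} for an algorithmic version.
Let $\bm\xi\in\R^{2N}$ list the coefficient of each arc of the normal network.
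For all $\bm z\in\{-1,0,1\}^{2N}$, impose on $\bm\xi'\in\R^{2N}$ the constraints
\[
    \bm z^{\top}\bm\xi'\ge1\ \text{ if }\bm z^{\top}\bm\xi>0,
    \qquad
    \bm z^{\top}\bm\xi'=0\ \text{ if }\bm z^{\top}\bm\xi=0 .
\]
A positive multiple of $\bm\xi$ is feasible.
The rows include every unit vector up to sign, so the polyhedron has a vertex.
Multiply this vertex by the absolute determinant of a nonsingular subsystem that defines it.
By Cramer's rule, we obtain a feasible integer vector $\bm\xi'$ with entries of absolute value at most $(2N)!$.

Let $\bq'$ be the costs with coefficients $\bm\xi'$.
At a binary $\bx$, the cost difference of two paths is $\bm z^{\top}\bm\xi$ under $\bq$ and $\bm z^{\top}\bm\xi'$ under $\bq'$, for the same $\bm z\in\{-1,0,1\}^{2N}$.
So $\bq$ and $\bq'$ have the same shortest paths.
Define $\bm p$ and $d_1$ from $\bq'$, with $b=O(m\log m)$, and represent $-d_1$ as above with $O(m^4\log m)$ arcs.
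The canonical path from the root is $\bq(\bx)$-shortest.
Hence, for sufficiently large $M'$, the costs $M'\bm p-\bq$ represent $M'd_1-f$, and we conclude as before.
\end{proofof}

\subsection{Linear gap closure}

\begin{proofof}{Theorem~\ref{thm:main}}
Let $\Delta>0$ be a lower bound on the finitely many positive values of $\bq(\bx)^{\top}\by-\phi(\bx)$ with $\bx\in\{0,1\}^n$ and $\by\in\Y$.
For integer data take $\Delta=1$.
The leader's costs of two paths differ by at most $\|\bc_y\|_1$, so~\eqref{eq:perturb} holds with $\epsilon=\Delta/(1+\|\bc_y\|_1)$.

Apply Theorem~\ref{thm:negation} to $\D$ with the costs $\epsilon^{-1}\bq+\bc_y$.
This network has size $m$, and for $b$-bit data its coefficients are integers with $O(b+\log m)$ bits.
After scaling by $\epsilon$, we obtain a network with costs $\bq'$ that represents $-\phi_\epsilon$.
Let $\D^+$ be $\D$ followed by this network.
It satisfies the stated bounds, and
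\begin{equation}\label{eq:plus}
    \phi^+(\bx)=\phi(\bx)-\phi_\epsilon(\bx)=-\epsilon\psi(\bx)
    \qquad\forall\,\bx\in\{0,1\}^n .
\end{equation}

(a) For a binary $\bx$ and any path $(\by,\by')$, we have $(\bq(\bx)+\epsilon\bc_y)^{\top}\by\ge\phi_\epsilon(\bx)$ and $\bq'(\bx)^{\top}\by'\ge-\phi_\epsilon(\bx)$.
Adding these gives
\[
    \bq(\bx)^{\top}\by+\bq'(\bx)^{\top}\by'\ge-\epsilon\,\bc_y^{\top}\by .
\]
Both sides are affine in $\bx$ for a fixed flow, and affine in the flow for fixed $\bx$.
The inequality therefore extends to $[0,1]^n\times\conv(\Y^+)$.
On $\mathcal E_r^+$ its left-hand side is at most $\theta_r$, which proves the inclusion.

(b) Take $(\bx,\bth,\by,\by')\in\mathcal L_r$ and weights $\alpha_k$ attaining~\eqref{eq:envelope} for $\hat\phi^+(\bx)$.
By~\eqref{eq:plus},
\[
    -\epsilon\,\bc_y^{\top}\by\le\theta_r\le\hat\phi^+(\bx)=-\epsilon\sum_k\alpha_k\psi(\bx^k).
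\]
Choose $\by^k\in\Y^*(\bx^k)$ attaining $\psi(\bx^k)$, and set $\tilde{\by}=\sum_k\alpha_k\by^k$.
Then $(\bx,\tilde{\by})=\sum_k\alpha_k(\bx^k,\by^k)\in\conv(\F)$ and $\bc_y^{\top}\tilde{\by}\le\bc_y^{\top}\by$.

(c) By (b), the objective is at least $z^*$ on $\mathcal L_r$.
Every pair in $\F$ lifts to $\mathcal E_r^+\subseteq\mathcal L_r$, by taking a shortest path $\by'$ of the appended network and the distances to the destination as potentials.
So the minimum is $z^*$.
By convexity of $\mathcal L_r$, every convex combination of optimal leader decisions occurs in an optimal solution.
Conversely, for an optimal point of $\mathcal L_r$, the pair $(\bx,\tilde{\by})$ from (b) is optimal over $\conv(\F)$.
It is thus a convex combination of optimal solutions of~\eqref{eq:bilevel}.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor:interdiction}}
Let $\psi^{1}(\bx)$ and $\psi^{-1}(\bx)$ denote the minimum and the maximum of $\bc(\bx)^{\top}\by$ over $\Y^*(\bx)$.
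Then $G(\bx)=\bc_x^{\top}\bx+\psi^\sigma(\bx)$, with $\sigma=1$ in the optimistic case and $\sigma=-1$ in the pessimistic case.
Choose $\epsilon$ as in the preceding proof, with $\|\bc_y\|_1$ replaced by the sum of the absolute values of all coefficients of $\bc(\cdot)$.
At binary points,
\[
    f(\bx):=\min_{\by\in\Y}(\bq(\bx)+\sigma\epsilon\bc(\bx))^{\top}\by
       =\phi(\bx)+\sigma\epsilon\psi^\sigma(\bx).
\]
Hence $-G(\bx)=-\bc_x^{\top}\bx+\sigma\epsilon^{-1}(\phi(\bx)-f(\bx))$.
Both $\epsilon^{-1}\phi$ and $\epsilon^{-1}f$ are represented by networks of size at most $m$, whose coefficients are $O(b+\log m)$-bit integers for $b$-bit data.
Apply Theorem~\ref{thm:negation} to the one that appears with a negative sign, and join the three terms in series.

On the root closure of the resulting network, \eqref{eq:envelope} gives $\theta_r\le\max_{\bx\in\X}(-G(\bx))$.
The distance potentials at a maximizer attain this bound.
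\end{proofof}

\subsection{The McCormick relaxation}

We use the theorem of Immerman~\cite{Imm} and Szelepcs\'enyi~\cite{Sze}: the class NL of languages accepted in nondeterministic logarithmic space is closed under complementation.

\begin{proofof}{Proposition~\ref{prop:mccormick}}
Let $\bm w(\bx)=(1+\|\bc_y\|_1)\bq(\bx)+\bc_y$.
At a binary $\bx$, the $\bm w(\bx)$-shortest paths are the paths of $\Y^*(\bx)$ that attain $\psi(\bx)$.
Let $\dist(\cdot)$ be the distance to $t$ under $\bm w(\bx)$, and call an arc $a$ \emph{tight} if $\dist(u(a))=w_a(\bx)+\dist(v(a))$.
An $r\leadsto t$ path is $\bm w(\bx)$-shortest exactly when all its arcs are tight.

Encode the coefficients in unary.
All path costs are integers of absolute value at most a polynomial $B$ in $m$ and $W$.
Whether a distance is at most a given integer can be decided in NL, by guessing a path and adding its costs.
By closure under complementation, the opposite statement is also in NL.
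An arc $a$ is tight exactly when some integer $j\in[-B,B]$ satisfies
\[
    \dist(v(a))\le j\quad\text{and}\quad\dist(u(a))\ge j+w_a(\bx).
\]
So a nondeterministic logspace machine accepts the triples consisting of an instance, an arc, and a binary $\bx$ at which that arc is tight.
We may assume that the machine has a step counter and halts when it accepts.

Fix the instance and $a$, leaving only the bits of $\bx$ unspecified.
The configuration graph of the machine is acyclic and can be built in time polynomial in $m$, $n$, and $W$.
Merge its accepting configurations into one destination.
Each transition is either always available, or available exactly when $x_i=0$, or available exactly when $x_i=1$, for some $i$.
Give it the cost $0$, $Cx_i$, or $C(1-x_i)$, respectively, where $C=2\|\bc_y\|_1+1$.
Precede the initial configuration by an entry arc of cost $-(\bc_y)_a$, whose flow is $y_a$.
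Substitute this subnetwork for $a$.
If the entry arc is discarded because it lies on no $r\leadsto t$ path, set $y_a=0$.

At a binary $\bx$, a path of the new network costs $-\bc_y^{\top}\by$ plus $C$ for each unavailable transition that it uses.
The paths with no unavailable transition project onto the $\bm w(\bx)$-shortest paths, and they all cost $-\psi(\bx)$.
Every other path costs at least $C-\|\bc_y\|_1>-\psi(\bx)$.
This proves the first assertion and shows that the new network represents $-\psi$.

In the McCormick relaxation, a transition $e$ contributes $0$, $Cz_{ei}$, or $C(y_e-z_{ei})$ to the follower's cost.
All these terms are nonnegative, so the linearized optimality constraint implies $-\bc_y^{\top}\by\le\theta_r$.
The proof of Theorem~\ref{thm:main}(b), with $\epsilon=1$, now bounds the objective below by $z^*$.
An optimal solution of~\eqref{eq:bilevel} attains $\psi$, so it lifts to a feasible point of value $z^*$.
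\end{proofof}

\subsection{Convex hull descriptions}

\begin{proofof}{Theorem~\ref{thm:hull}}
\emph{Difference systems.}
Consider a finite system of constraints $\eta_i-\eta_j\le f(\bx)$, where each right-hand side is represented by a network.
Suppose that a linear map, invariant under adding a constant to all $\eta_i$, sends the solution set onto $\conv(\Y^*(\bx))$ for every $\bx\in\X$.
We show that such a system yields the required description.

Build $\D^\circ$ from a root $r$, a destination $t$, and a path $r\to i^+\to i^-\to t$ of zero-cost arcs for each index $i$.
For each constraint, insert a copy of the network for $f$ with root $i^+$ and destination $j^-$.
The result is acyclic.
Let $Z$ consist of the arcs $i^+\to i^-$, and let $T$ apply the given linear map to $\eta_i=\theta_{i^+}$.

If $(\bx,\bth)\in\mathcal S^\circ$ satisfies the equations indexed by $Z$, then summing the arc inequalities along a shortest path of each copy shows that $\bm\eta$ solves the system.
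Conversely, take a solution $\bm\eta$ at $\bx\in\X$ and shift it so that $\bm\eta\le\bm0$.
Set $\theta_{i^+}=\theta_{i^-}=\eta_i$, $\theta_r=\min_i\eta_i$, and $\theta_t=0$.
Give each interior node of a copy ending at $j^-$ the potential $\eta_j$ plus its distance to $j^-$ within that copy.
Then $(\bx,\bth)\in\mathcal S^\circ$.
Finally, $\theta_{i^+}\le\theta_{i^-}$ is valid for $\mathcal S^\circ$, so the equations define a face of $\conv(\mathcal S^\circ)$.
This face is the convex hull of the points of $\mathcal S^\circ$ that it contains.
Its image under $(\bx,\bth)\mapsto(\bx,T\bth)$ is therefore $\conv(\F)$.

\emph{Unique responses.}
Let $\chi_a(\bx)=\max\{y_a:\by\in\Y^*(\bx)\}$.
Apply Corollary~\ref{cor:interdiction} to the optimistic objective $-y_a$ and to the pessimistic objective $y_a$.
It shows that $\chi_a$ and $-\chi_a$ are represented by networks with polynomially many arcs.
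If the response is unique on $\X$, it equals $(\chi_a(\bx))_{a\in\mathcal A}$.
We then use the system $\eta_a-\eta_0=\chi_a(\bx)$ for $a\in\mathcal A$, and the map $y_a=\eta_a-\eta_0$.

\emph{General responses.}
We use a two-terminal series-parallel digraph $\tilde\D$ whose arcs are blank or labeled by arcs of $\D$, and whose terminal-to-terminal paths spell exactly the $r\leadsto t$ paths of $\D$.
If $\D$ is series-parallel, take $\tilde\D=\D$.
Otherwise we use Savitch's recursion~\cite{Sav}.
Let $J_0(u,v)$ be a single blank arc if $u=v$, and otherwise the possibly empty bundle of arcs from $u$ to $v$.
Let $J_{l+1}(u,v)$ be the parallel composition, over $w\in\mathcal V$, of $J_l(u,w)$ followed by $J_l(w,v)$, omitting terms with an empty factor.
The paths of $J_l(u,v)$ spell the $u\leadsto v$ paths with at most $2^l$ arcs.
For $l=\lceil\log_2|\mathcal V|\rceil$, the digraph $\tilde\D=J_l(r,t)$ has at most $m(2|\mathcal V|)^l=m^{O(\log m)}$ arcs.

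Next we write flows on $\tilde\D$ as potential differences, as in planar duality~\cite{Has}.
Assign the index pair $(0,1)$ to $\tilde\D$, and descend a binary series-parallel decomposition.
In a series composition with pair $(i,j)$, both parts receive $(i,j)$.
In a parallel composition, they receive $(i,i')$ and $(i',j)$ for a new index $i'$.
By induction, the flows satisfying conservation are exactly the vectors with value $\eta_j-\eta_i$ on each arc with pair $(i,j)$, and the flow value is $\eta_1-\eta_0$.

Impose $\eta_1-\eta_0=1$.
For each arc with pair $(i,j)$, impose $\eta_i-\eta_j\le0$, and also $\eta_j-\eta_i\le\chi_a(\bx)$ if the arc has label $a$.
The solutions give exactly the nonnegative unit flows that avoid all labels with $\chi_a(\bx)=0$.
A path of $\D$ is shortest exactly when $\chi_a(\bx)=1$ on all its arcs, because every such arc has zero reduced cost with respect to the distances to $t$.
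By path decomposition, summing the flow over the arcs with each label therefore maps the solution set onto $\conv(\Y^*(\bx))$.
The system has a constant number of constraints per arc of $\tilde\D$, which gives the stated sizes.
\end{proofof}

For the lower bound we use the following result of Braun et al.~\cite[Section~3]{BFPS} on shifts of unique disjointness.
The matrix with entries $1+(1-|A\cap B|)^2$, indexed by the subsets $A,B$ of a $d$-element set, has nonnegative rank $2^{\Omega(d)}$.
We reduce to it by approximating a more general formulation with a linear one, a strategy used for mixed-integer formulations in~\cite{CWZ}.

\begin{proofof}{Theorem~\ref{thm:lower}}
Let $\mathcal G=\{\bm\omega\in\Pi:(\bx,U\bm\omega)\in\mathcal C\}$, and let $A,B$ range over the subsets of $\{1,\ldots,n-1\}$.
Expand
\[
    \Big(1-2x_n-\sum_{i\in A}(x_i-x_n)\Big)^2
\]
and substitute $x_i$ for $x_i^2$ and $y_{ij}$ for $x_ix_j$.
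The resulting affine function $f_A$ is nonnegative on $\F_n$, and hence on $\mathcal G$.
Let $\bx^B\in\{0,1\}^n$ be the incidence vector of $B$.
Let $\bm\omega^B\in\mathcal G$ be a lift of the midpoint of the two pairs in $\F_n$ with leader decisions $\bx^B$ and $\bm1-\bx^B$.
Its leader component is $\frac12\bm1$.
The square takes the same value at both decisions, so
\[
    f_A(\bm\omega^B)=(1-|A\cap B|)^2\le n^2-1 .
\]

Put $\bm\tau^B=U\bm\omega^B$ and $\delta=n^{-2}$.
We claim that there are a convex combination $\bm\omega^0$ of the points $\bm\omega^B$, and a set $\mathcal T$ of at most $(4n^4)^k+k+1$ of the points $\bm\tau^B$, such that
\begin{equation}\label{eq:net}
    (1-\delta)\bm\tau^B+\delta U\bm\omega^0\in\conv(\mathcal T)\qquad\forall\,B .
\end{equation}
Let $l\le k$ be the dimension of the affine hull of the points $\bm\tau^B$.
The case $l=0$ is immediate.
Otherwise, choose $l+1$ of them that span a simplex $\Sigma$ of maximum volume, and use affine coordinates in which its vertices are $\bm0,\bm e_1,\ldots,\bm e_l$.
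Replacing the vertex $\bm e_i$ by $\bm\tau^B$ multiplies the volume by $|\tau_i^B|$, so every $\bm\tau^B$ lies in $[-1,1]^l$.
Let $\bm\omega^0$ be the average of the $l+1$ corresponding points $\bm\omega^B$.
Then $\bm\tau^0=U\bm\omega^0$ is the barycenter of $\Sigma$, and $\Sigma$ contains every point within distance $1/(l(l+1))$ of $\bm\tau^0$ in the maximum norm.

Cover $[-1,1]^l$ by $(2n^2l(l+1))^l\le(4n^4)^k$ cubes of side $\delta/(l(l+1))$.
Let $\mathcal T$ consist of the vertices of $\Sigma$ and one point $\bm\tau^B$ from each cube that contains such a point.
If $\bm\tau\in\mathcal T$ shares a cube with $\bm\tau^B$, then
\[
    (1-\delta)\bm\tau^B+\delta\bm\tau^0
      =(1-\delta)\bm\tau+\delta\Big(\bm\tau^0+\frac{1-\delta}{\delta}(\bm\tau^B-\bm\tau)\Big),
\]
and the point in the large parentheses lies in $\Sigma$.
This proves~\eqref{eq:net}.

Now consider the polyhedron
\[
    \Pi'=\Big\{(\bm\omega,\bm\mu):\bm\omega\in\Pi,\ \bx=\tfrac12\bm1,\
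       U\bm\omega=\sum_{\bm\tau\in\mathcal T}\mu_{\bm\tau}\bm\tau,\
       \sum_{\bm\tau\in\mathcal T}\mu_{\bm\tau}=1,\ \bm\mu\ge\bm0\Big\},
\]
which has $s+|\mathcal T|$ inequalities.
Since $\mathcal C$ is convex and contains $(\frac12\bm1,\bm\tau)$ for all $\bm\tau\in\mathcal T$, every point of $\Pi'$ has $\bm\omega\in\mathcal G$.
By~\eqref{eq:net}, for each $B$ it contains a point with $\bm\omega=(1-\delta)\bm\omega^B+\delta\bm\omega^0$.
By Farkas' lemma, each $f_A$ agrees on $\Pi'$ with a nonnegative constant plus a nonnegative combination of the slacks of the inequalities.
Evaluating at these points gives a nonnegative factorization of the matrix
\[
    (1-\delta)(1-|A\cap B|)^2+\delta f_A(\bm\omega^0)
\]
with $s+|\mathcal T|+1$ terms, the last of which depends only on $A$.
Increase that term by $1-\delta-\delta f_A(\bm\omega^0)$, which is nonnegative because $f_A(\bm\omega^0)\le n^2-1$.
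The matrix becomes $(1-\delta)(1+(1-|A\cap B|)^2)$.
The cited bound with $d=n-1$ gives $s+|\mathcal T|+1\ge2^{\nu n}$ for an absolute constant $\nu>0$ and all large $n$.
Since $|\mathcal T|+1\le(4n^4)^k+k+2\le n^{5k}$ for $n\ge5$, the theorem follows.
\end{proofof}

\end{document}
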